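# A short proof of the linear programming reformulation of primal and dual linear decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear decision rules yield upper and lower bounds on the optimal value of a linear stochastic program. Kuhn, Wiesemann and Georghiou proved that both bounds are optimal values of linear programs of polynomial size. Their theorem assumes fixed recourse, data that are linear in the uncertain parameters, a compact polyhedral support and strict feasibility. We give a short proof in which one explicit formula for the slack variables replaces the measure-theoretic and convex-analytic arguments behind the lower bound. The only external result of substance is Farkas' lemma, which is used for the upper bound alone. The proof extends to strictly feasible multistage programs whose uncertain parameters have linear conditional expectations. For one-stage programs, a variant of the formula shows that feasibility can replace strict feasibility.

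**Keywords** Linear decision rules · stochastic optimization · error bounds · moment problems

## 1 Introduction

The decisions in a stochastic program are functions of the uncertain data, and optimizing over all such functions is usually out of reach. Restricting them to be linear gives a tractable upper bound. Ben-Tal et al. developed this approach in robust optimization [2], and Shapiro and Nemirovski proposed it for multistage stochastic programs [13]. Kuhn, Wiesemann and Georghiou obtained a companion lower bound by restricting the dual decisions in the same way [11]. Their main theorem, [11, Theorem 1], reduces both bounds to small linear programs. Hadjiyiannis et al. carried the method over to control problems [10], Georghiou et al. refined it through liftings [9], and Bodur and Luedtke developed a two-stage variant [4].

The difficulty lies in the lower bound, where matrices must be converted into nonnegative slack functions with prescribed moments. The proof in [11] studies the cone of attainable moments. It uses a weak density theorem for measures, the description of a closed convex cone by half-spaces, and two applications of linear programming duality to show that this cone contains the interior of a polyhedral cone. It then transfers strict feasibility to the linear program and passes to a limit.

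Interior results of this kind also appear in work on moment problems [1, 5], convex cores [6] and arbitrage [8, § 1.5]. The closest to our construction is due to Ambrozie, who treats Lebesgue densities. He approximates measures by normalized indicator functions of small balls, shows by a perturbation argument of Borwein and Lewis [5] that the attainable moments form an open set, and concludes by convexity [1, Lemmas 4 and 5, Theorem 6]. We also use indicators of balls, and we correct their moments by a linear term, as is done for calibration weights in survey sampling [7]. Neither device is new.

Our simplification is to match the moments exactly and to let the function be slightly negative. Such a function can be written down directly, and a strictly feasible solution absorbs its negative part. There is then no need to describe the attainable moments. This has the following benefits.

- The lower bound in [11, Theorem 1] is obtained without weak convergence, separation, duality or interiors of cones.
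- For one-stage programs satisfying the other hypotheses of that theorem, strict feasibility can be weakened to feasibility. This admits equality constraints, which rule out strict feasibility when written as pairs of inequalities.
- The same formula proves the multistage version [11, Theorem 3] under its original hypotheses, which include strict feasibility and linear conditional expectations.

Section 2 contains the complete proof of the main theorem and can be read on its own. Section 3 removes strictness, and Section 4 treats multistage programs. Section 5 gives two examples. The second explains why we do not prove the random recourse result [11, Theorem 2]: its lower bound fails as stated. All numbered citations of [11] refer to the preprint, which we have not compared with the journal version.

**Notation** The random vector $\xi\in\mathbb R^k$ has distribution $\mathbb P$ and support $\Xi$. Thus $\mathbb P(\Xi)=1$, and every open set that meets $\Xi$ has positive probability. In particular, a continuous function that is almost surely nonnegative (or zero) is nonnegative (or zero) on all of $\Xi$. Decision rules are square-integrable Borel functions. Inequalities between vectors or matrices are componentwise. We write $|\cdot|$ for the Euclidean norm, $e_1$ for the first basis vector, $e$ for a vector of ones, and $1_U$ for the indicator of the event $\xi\in U$. An infeasible problem has optimal value $+\infty$.

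## 2 One-stage programs with fixed recourse

Given $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times k}$ and $C\in\mathbb R^{n\times k}$, we consider the following problem in decision rules $x$ and $s$.

$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big((C\xi)^\top x(\xi)\big)\\
\text{subject to} & Ax(\xi)+s(\xi)=B\xi,\quad s(\xi)\ge0\quad\mathbb P\text{-a.s.}
\end{array}\tag{$\mathcal{SP}$}
$$

It is *strictly feasible* if some feasible pair $(\bar x,\bar s)$ satisfies $\bar s\ge\varepsilon e$ almost surely for some $\varepsilon>0$. As in [11], the support is assumed to be nonempty and bounded, to span $\mathbb R^k$, and to have the form

$$
\Xi=\{\xi: W\xi\ge h\},\qquad W=(e_1,-e_1,\hat W^\top)^\top\in\mathbb R^{l\times k},\qquad h=(1,-1,0,\dots,0)^\top. \tag{2.1}
$$

We take $\hat W\neq0$, which follows from boundedness if $k\ge2$. (In the deterministic case $k=1$ this convention is implicit in [11], since otherwise the lower bounding linear program has no sign constraints.) Set

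$$
M:=\mathbb E(\xi\xi^\top),\qquad G:=W-he_1^\top .
$$

The matrix $G$ consists of two zero rows followed by $\hat W$, and $\Xi=\{\xi:e_1^\top\xi=1,\ G\xi\ge0\}$. The matrix $M$ is positive definite, because $v^\top Mv=0$ forces $v^\top\xi=0$ on the spanning set $\Xi$.

**Lemma 1** *If $Gz\ge0$, then $z=ap$ for some $a\ge0$ and $p\in\Xi$.*

*Proof* Let $a=e_1^\top z$. If $a>0$, take $p=z/a$. If $a\le0$, choose $p\in\Xi$ with $Gp\ne0$, which is possible as $G\ne0$ and $\Xi$ spans $\mathbb R^k$. The vector $d=z-ap$ satisfies $e_1^\top d=0$ and $Gd\ge0$, so $p+\tau d\in\Xi$ for all $\tau\ge0$. Since $\Xi$ is bounded, $d=0$. Thus $z=ap$, and $aGp=Gz\ge0$ forces $a=0$. □

### 2.1 Primal approximation

Substituting $x(\xi)=X\xi$ and $s(\xi)=S\xi$ into $\mathcal{SP}$ gives the upper bounding problem in $X\in\mathbb R^{n\times k}$ and $S\in\mathbb R^{m\times k}$.

$$
\begin{array}{ll}
\text{minimize} & \operatorname{Tr}(MC^\top X)\\
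\text{subject to} & AX\xi+S\xi=B\xi,\quad S\xi\ge0\quad\mathbb P\text{-a.s.}
\end{array}\tag{$\mathcal{SP}^u$}
$$

### 2.2 Reformulation of the primal approximation

The corresponding linear program [11, (2.3)] has variables $X$ and $\Lambda\in\mathbb R^{m\times l}$.

$$
\begin{array}{ll}
\text{minimize} & \operatorname{Tr}(MC^\top X)\\
\text{subject to} & AX+\Lambda W=B,\quad\Lambda h\ge0,\quad\Lambda\ge0
\end{array}\tag{$\mathcal{LP}^u$}
$$

The argument here is the standard one from robust optimization [2, 3]. It uses Farkas' lemma [12, § 7.3]: *if $v^\top z\ge0$ whenever $Gz\ge0$, then $v=G^\top\lambda$ for some $\lambda\ge0$.*

**Proposition 1** *A matrix $S$ satisfies $S\xi\ge0$ almost surely if and only if $S=\Lambda W$ for some $\Lambda\ge0$ with $\Lambda h\ge0$.*

*Proof* If such a $\Lambda$ exists, then $S\xi=\Lambda W\xi\ge\Lambda h\ge0$ on $\Xi$. Conversely, let $S\xi\ge0$ almost surely, and hence on $\Xi$. By Lemma 1, $Gz\ge0$ implies $Sz\ge0$. Farkas' lemma, applied to each row of $S$, gives $S=\Lambda G$ with $\Lambda\ge0$. The first two rows of $G$ vanish, so we may set the first two columns of $\Lambda$ to zero. Then $\Lambda h=0$ and $\Lambda W=\Lambda G=S$. □

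Since $\Xi$ spans $\mathbb R^k$, the equality constraint of $\mathcal{SP}^u$ says that $AX+S=B$. By Proposition 1, $\mathcal{SP}^u$ and $\mathcal{LP}^u$ therefore admit the same matrices $X$, at the same cost.

### 2.3 Dual approximation

Restricting the multipliers of the equality constraint in $\mathcal{SP}$ to be linear in $\xi$ leads to the lower bounding problem of [11], whose variables are still decision rules.

$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big((C\xi)^\top x(\xi)\big)\\
\text{subject to} & \mathbb E\big([Ax(\xi)+s(\xi)-B\xi]\,\xi^\top\big)=0,\quad s(\xi)\ge0\quad\mathbb P\text{-a.s.}
\end{array}\tag{$\mathcal{SP}^l$}
$$

Every pair that is feasible in $\mathcal{SP}$ is feasible in $\mathcal{SP}^l$.

### 2.4 Reformulation of the dual approximation

The corresponding linear program [11, (2.8)] has variables $X$ and $S$.

$$
\begin{array}{ll}
\text{minimize} & \operatorname{Tr}(MC^\top X)\\
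\text{subject to} & AX+S=B,\quad GMS^\top\ge0
\end{array}\tag{$\mathcal{LP}^l$}
$$

The passage from matrices to functions rests on the following construction.

**Proposition 2** *If $Gz\ge0$ and $\delta>0$, then some decision rule $\varphi$ satisfies $\mathbb E(\varphi(\xi)\,\xi)=z$ and $\varphi\ge-\delta$ on $\Xi$.*

*Proof* Write $z=ap$ as in Lemma 1, and let $U$ be the open ball of radius $r$ around $p$. As $p\in\Xi$, we have $\mathbb P(U)>0$, and the average $q=\mathbb E(1_U\xi)/\mathbb P(U)$ satisfies $|p-q|\le r$. Define

$$
\varphi(\xi)=a\left(\frac{1_U}{\mathbb P(U)}+(p-q)^\top M^{-1}\xi\right). \tag{2.2}
$$

This function is bounded on $\Xi$, and $\mathbb E(\varphi(\xi)\,\xi)=aq+a(p-q)=z$. On $\Xi$ it is at least $-ar\max_{\xi\in\Xi}|M^{-1}\xi|$, which is at least $-\delta$ for small $r$. □

**Proposition 3** *If $\mathcal{SP}$ is strictly feasible, then $\mathcal{SP}^l$ and $\mathcal{LP}^l$ have the same optimal value.*

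*Proof* As in [11], associate with any decision rules $(x,s)$ the matrices $(X,S)$ defined by

$$
XM=\mathbb E\big(x(\xi)\xi^\top\big),\qquad SM=\mathbb E\big(s(\xi)\xi^\top\big). \tag{2.3}
$$

The cost of $x$ is then $\operatorname{Tr}(MC^\top X)$, and the equality constraint of $\mathcal{SP}^l$ reads $AX+S=B$. If $s\ge0$ almost surely, then also $GMS^\top=\mathbb E(G\xi\,s(\xi)^\top)\ge0$. So each feasible solution of $\mathcal{SP}^l$ yields a feasible solution of $\mathcal{LP}^l$ with the same cost.

Conversely, let $(X,S)$ be feasible in $\mathcal{LP}^l$, let $(\bar x,\bar s)$ be feasible in $\mathcal{SP}$ with $\bar s\ge\varepsilon e$, and fix $\theta\in(0,1)$. Proposition 2, applied to each column of $MS^\top$, gives a vector-valued rule $\varphi\ge-\theta\varepsilon e$ with $\mathbb E(\varphi(\xi)\xi^\top)=SM$. Set

$$
(x,s)=(1-\theta)\,(X\xi,\varphi)+\theta\,(\bar x,\bar s). \tag{2.4}
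$$

The matrices associated with $(X\xi,\varphi)$ are $(X,S)$. Hence both pairs on the right satisfy the equality constraint of $\mathcal{SP}^l$, and so does $(x,s)$. Moreover, $s\ge-(1-\theta)\theta\varepsilon e+\theta\varepsilon e\ge0$ almost surely. Thus $(x,s)$ is feasible in $\mathcal{SP}^l$. Its cost is

$$
(1-\theta)\operatorname{Tr}(MC^\top X)+\theta\,\mathbb E\big((C\xi)^\top\bar x(\xi)\big),
$$

which tends to $\operatorname{Tr}(MC^\top X)$ as $\theta\downarrow0$. □

Problem $\mathcal{LP}^u$ has $nk+ml$ variables and $m(k+l+1)$ constraints, while $\mathcal{LP}^l$ has $(n+m)k$ variables and $m(k+l)$ constraints. We have now proved [11, Theorem 1], with equivalence understood as it is there.

**Theorem 1** *Suppose that the support has the form (2.1), is nonempty and bounded, and spans $\mathbb R^k$, and that the fixed recourse problem $\mathcal{SP}$ is strictly feasible. Then $\mathcal{SP}^u$ and $\mathcal{SP}^l$ are equivalent to $\mathcal{LP}^u$ and $\mathcal{LP}^l$, respectively: the first two corresponding problems admit the same matrices $X$ at the same cost, and the second two have the same optimal value. Both linear programs have size polynomial in $k$, $l$, $m$ and $n$, so they can be solved efficiently once $M$ is given.*

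## 3 One-stage programs without strict feasibility

Strict feasibility served only to absorb the linear term in (2.2). That term can be confined to a neighborhood of the mean, where a feasible solution of $\mathcal{LP}^l$ supplies the necessary slack itself.

**Theorem 2** *Theorem 1 remains true if $\mathcal{SP}$ is only assumed to be feasible.*

*Proof* Only the second half of the proof of Proposition 3 changes. Let $(X,S)$ be feasible in $\mathcal{LP}^l$, and let $(\bar x,\bar s)$ be feasible in $\mathcal{SP}$. By Lemma 1, the $\mu$th column of $MS^\top$ equals $a_\mu p_\mu$ with $a_\mu\ge0$ and $p_\mu\in\Xi$. Put $a=(a_1,\dots,a_m)^\top$.

The mean $\bar\xi=\mathbb E(\xi)=Me_1$ lies in the closed convex set $\Xi$, and $S\bar\xi=SMe_1=a$. If $a_\mu=0$, then the $\mu$th row of $S$ vanishes, since $M$ is invertible. Consequently, $S\xi\ge a/2$ on some open ball $V$ around $\bar\xi$. Redefine $(\bar x,\bar s)$ to be $(X\xi,S\xi)$ on $V$. As $AX+S=B$, the pair remains feasible in $\mathcal{SP}$, and now

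$$
\bar s\ge\tfrac12\,1_V\,a\quad\mathbb P\text{-a.s.} \tag{3.1}
$$

The matrix $M_V=\mathbb E(1_V\xi\xi^\top)$ is positive definite. Indeed, $v^\top M_Vv=0$ implies $v^\top\xi=0$ on $\Xi\cap V$. This set spans $\mathbb R^k$, since for each $\xi\in\Xi$ it contains $\bar\xi+\tau(\xi-\bar\xi)$ for all small $\tau\ge0$.

Let $U_\mu$ be the open ball of radius $r$ around $p_\mu$, let $q_\mu=\mathbb E(1_{U_\mu}\xi)/\mathbb P(U_\mu)$, and replace (2.2) by

$$
\varphi_\mu(\xi)=a_\mu\left(\frac{1_{U_\mu}}{\mathbb P(U_\mu)}+1_V\,(p_\mu-q_\mu)^\top M_V^{-1}\xi\right).
$$

Again $\mathbb E(\varphi(\xi)\xi^\top)=SM$. Given $\theta\in(0,1)$, a small enough $r$ ensures $\varphi\ge-\tfrac\theta2\,1_V\,a$ on $\Xi$. By (3.1), the slack in (2.4) is almost surely nonnegative, and the proof ends as before. □

## 4 Multistage programs

We keep the assumptions on $\Xi$ and let $\xi=(\xi_1,\dots,\xi_T)$ be revealed in stages, with $\xi_1=1$. The history at stage $t$ is $\xi^t=(\xi_1,\dots,\xi_t)=P_t\xi$, where $P_t$ is a truncation matrix, and $\mathbb E_t$ denotes expectation conditional on $\xi^t$. As in [11], we assume that there are matrices $M_t$ with

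$$
\mathbb E_t(\xi)=M_t\xi^t\quad\mathbb P\text{-a.s.} \tag{4.1}
$$

The decision rules $x_t$ and $s_t$ are functions of $\xi^t$ with values in $\mathbb R^{n_t}$ and $\mathbb R^{m_t}$. The matrices $A_{t\tau}$, $B_t$ and $C_t$ are deterministic. All sums run from $1$ to $T$, and all constraints are imposed for every $t$.

$$
\begin{array}{ll}
\text{minimize} & \sum_t\mathbb E\big((C_t\xi^t)^\top x_t\big)\\
\text{subject to} & \mathbb E_t\big(\sum_\tau A_{t\tau}x_\tau\big)+s_t=B_t\xi^t,\quad s_t\ge0\quad\mathbb P\text{-a.s.}
\end{array}\tag{$\mathcal{MSP}$}
$$

Strict feasibility means that some feasible solution satisfies $\bar s_t\ge\varepsilon e$ almost surely for all $t$ and some $\varepsilon>0$. The primal approximation $\mathcal{MSP}^u$ is the restriction to $x_t=X_t\xi^t$ and $s_t=S_t\xi^t$. The dual approximation $\mathcal{MSP}^l$ replaces the equality constraints by

$$
\mathbb E\Big(\big[\textstyle\sum_\tau A_{t\tau}x_\tau+s_t-B_t\xi^t\big](\xi^t)^\top\Big)=0. \tag{4.2}
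$$

It is a relaxation of $\mathcal{MSP}$ by the tower property.

The matrix $\Gamma_t=P_tMP_t^\top$ is positive definite, and we set $N_t=MP_t^\top\Gamma_t^{-1}$. The linear programs [11, (4.2), (4.6)] both minimize $\sum_t\operatorname{Tr}(\Gamma_tC_t^\top X_t)$. Their constraints are, respectively,

$$
\textstyle\sum_\tau A_{t\tau}X_\tau P_\tau M_tP_t+\Lambda_tW=B_tP_t,\qquad\Lambda_th\ge0,\qquad\Lambda_t\ge0, \tag{$\mathcal{MLP}^u$}
$$

$$
\textstyle\sum_\tau A_{t\tau}X_\tau P_\tau N_tP_t+S_tP_t=B_tP_t,\qquad GMP_t^\top S_t^\top\ge0. \tag{$\mathcal{MLP}^l$}
$$

The one additional ingredient is the following identity, which is also used in [11].

**Lemma 2** *Let $f$ be a square-integrable vector-valued function of $\xi^t$, and define $F$ by $F\Gamma_t=\mathbb E(f\,(\xi^t)^\top)$. Then $\mathbb E(f\xi^\top)=FP_tM$.*

*Proof* The residual $\rho=f-F\xi^t$ is a function of $\xi^t$ with $\mathbb E(\rho\,(\xi^t)^\top)=0$. By (4.1), $\mathbb E(\rho\,\xi^\top)=\mathbb E(\rho\,(\xi^t)^\top)M_t^\top=0$. □

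We can now prove [11, Theorem 3].

**Theorem 3** *Suppose that the support is as in Theorem 1, that (4.1) holds, and that $\mathcal{MSP}$ is strictly feasible. Then $\mathcal{MSP}^u$ and $\mathcal{MSP}^l$ are equivalent, in the sense of Theorem 1, to $\mathcal{MLP}^u$ and $\mathcal{MLP}^l$, respectively. These linear programs have size polynomial in $k$, $l$, $\sum_tm_t$ and $\sum_tn_t$.*

*Proof* The size bound can be read off from the constraints.

By (4.1) and the spanning assumption, the equality constraints of $\mathcal{MSP}^u$ say that $S_t=B_t-\sum_\tau A_{t\tau}X_\tau P_\tau M_t$. Applying Proposition 1 to $S_tP_t$ gives $\mathcal{MLP}^u$.

For the dual approximation, associate with any rules $(x_t,s_t)$ the matrices given by $X_t\Gamma_t=\mathbb E(x_t(\xi^t)^\top)$ and $S_t\Gamma_t=\mathbb E(s_t(\xi^t)^\top)$. The cost is then $\sum_t\operatorname{Tr}(\Gamma_tC_t^\top X_t)$. By Lemma 2, constraint (4.2) reads

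$$
\textstyle\sum_\tau A_{t\tau}X_\tau P_\tau MP_t^\top+S_t\Gamma_t=B_t\Gamma_t .
$$

Right multiplication by $\Gamma_t^{-1}P_t$, which has full row rank, shows that this is equivalent to the equality constraint of $\mathcal{MLP}^l$. If $s_t\ge0$ almost surely, Lemma 2 also gives $GMP_t^\top S_t^\top=\mathbb E(G\xi\,s_t^\top)\ge0$. So each feasible solution of $\mathcal{MSP}^l$ yields one of $\mathcal{MLP}^l$ with the same cost.

Conversely, let $(X_t,S_t)_t$ be feasible in $\mathcal{MLP}^l$, and fix $\theta\in(0,1)$. By Lemma 1, each column of $MP_t^\top S_t^\top$ has the form $ap$ with $a\ge0$ and $p\in\Xi$. The corresponding column of $\Gamma_tS_t^\top$ is $aP_tp$. The open set $\{\xi:|\xi^t-P_tp|<r\}$ contains $p$ and thus has positive probability. We may therefore use formula (2.2) with $\xi^t$, $P_tp$ and $\Gamma_t$ in place of $\xi$, $p$ and $M$. For small $r$, this yields functions $\varphi_t$ of $\xi^t$ with

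$$
\mathbb E\big(\varphi_t\,(\xi^t)^\top\big)=S_t\Gamma_t,\qquad\varphi_t\ge-\theta\varepsilon e\quad\mathbb P\text{-a.s.}
$$

The rules $(X_t\xi^t,\varphi_t)$ have associated matrices $(X_t,S_t)$, so they satisfy (4.2). As in (2.4), the combination $(1-\theta)(X_t\xi^t,\varphi_t)+\theta(\bar x_t,\bar s_t)$ with a strictly feasible solution is feasible in $\mathcal{MSP}^l$. Its cost tends to $\sum_t\operatorname{Tr}(\Gamma_tC_t^\top X_t)$ as $\theta\downarrow0$. □

## 5 Examples

In both examples, $\xi=(1,u)^\top$ with $u$ uniform on $[-1,1]$, so that $M=\operatorname{diag}(1,\tfrac13)$.

**Example 1** The feasibility assumption in Theorem 2 cannot be omitted. Let $\hat W$ have rows $(1,1)$ and $(1,-1)$, and let $m=n=1$, $A=0$, $B=(1,3)$ and $C=0$. Then $MB^\top=(1,1)^\top\in\Xi$, so $\mathcal{LP}^l$ is feasible with value $0$. A feasible slack in $\mathcal{SP}^l$ would satisfy $s\ge0$ and $\mathbb E(s)=\mathbb E(su)=1$. Then $\mathbb E(s(1-u))=0$ would force $s=0$ almost surely, a contradiction. Hence $\mathcal{SP}^l$ is infeasible. The same calculation shows that Proposition 2 fails for $\delta=0$.

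**Example 2** For programs with random recourse and quadratically constrained support, [11, Theorem 2] asserts that the semidefinite program [11, (3.18)] gives a lower bound. Consider minimizing $\mathbb E(x)$ subject to $x\ge u$ and $x\ge-u$, with the support described by the single quadratic constraint $\xi_1^2-\xi_2^2\ge0$. This strictly feasible instance satisfies the hypotheses of that theorem, and its optimal value is $\mathbb E|u|=\tfrac12$.

For $X=(\alpha,\beta)$, the semidefinite program has objective $\alpha$. Its equality constraints fix the two slacks as $\alpha+(\beta\pm1)u$, and its semidefinite constraints require

$$
\mathbb E\big([\alpha+(\beta\pm1)u]\,\xi\xi^\top\big)=\begin{pmatrix}\alpha&(\beta\pm1)/3\\(\beta\pm1)/3&\alpha/3\end{pmatrix}\succeq0 .
$$

These imply $\alpha\ge(1+|\beta|)/\sqrt3$. The optimal value of the semidefinite program is therefore at least $1/\sqrt3>\tfrac12$, and it is not a lower bound.

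The step that fails is [11, (3.15a)], which asks a linear rule to reproduce the moments of $x$ against all cubic monomials in $\xi$. For $x=|u|$, this would require both $\alpha=\mathbb E|u|=\tfrac12$ and $\alpha/3=\mathbb E|u|^3=\tfrac14$. Theorems 1–3 are not affected, because they match only moments against linear functions.
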